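\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{Bounded Regret\\ in Combinatorial Bandits with Probing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial combinatorial semi-bandits with $K$ arms and actions of $M$ arms, in which the learner probes more arms than an action holds and then keeps the best action among the probed arms. For $M=1$, two probes are known to make the regret independent of the horizon $T$. We determine, for every family of actions and every constraint on the probes, whether this remains true. If any two actions that are adjacent on the action polytope can be probed together, our algorithm PEP (Parsimonious Exchange Probing) has regret $O(KM^3\log^2K)$ at all times, in expectation and with high probability. Otherwise the minimax regret is $\Theta(\sqrt T)$. In particular, one spare probe gives bounded regret if and only if the actions are the bases of a matroid. The regret of PEP is then $O(KM^2\log(eK/M))$, and on partition matroids this is optimal up to the logarithm.
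\end{abstract}

\section{The Combinatorial Probing problem}

There are $K$ arms and a family $\cA$ of at least two {\it actions}, each of which is a set of $M$ arms. Examples are the spanning trees of a graph, its perfect matchings, and the paths through a layered network. There is also a family $\cS$ of sets of arms, called {\it probes}. Every probe contains an action, every action lies in a probe, and the learner knows both families. For $r\in\mathbb R^K$ we write $r(A)=\sum_{k\in A}r_k$, and $\one_A$ is the indicator vector of $A$.

In round $t$, an adversary who knows the past picks rewards $r_t\in[0,1]^K$. At the same time the learner picks $S_t\in\cS$, possibly at random. She observes the rewards of the arms in $S_t$ only, and collects
$$
W_t=\max\{r_t(A):A\in\cA,\ A\subseteq S_t\}.
$$
The main example is the family $\cS_s$ of all sets of at most $M+s$ arms that contain an action. We then say that the learner has $s$ {\it spare probes}. The regret of a policy $\pi$ is
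$$
R^\pi(T)=\max_{V\in\cA}\EE\Big[\sum_{t=1}^T\big(r_t(V)-W_t\big)\Big],
$$
and $R^*(T)$ denotes its minimax value over policies and adversaries. With no spare probe this is the usual semi-bandit problem, for which $R^*(T)=O(\sqrt{KMT})$ \cite{abl}. That bound holds for every $\cS$, because additional arms can be ignored.

Bhaskara et al.\ \cite{bgikm} introduced this model for $M=1$, with routing as a motivation. They obtained regret $O(K^2)$ with three probes when the arms are stochastic and independent. They asked what can be done for adversarial rewards, and what a few probes can achieve in bandit problems with more structure. Guan \cite{guan} recently showed that for $M=1$, two probes give regret $\Theta(\min\{T,K\})$, even on arbitrary reward sequences. If each action is treated as an arm, this result gives regret $O(M|\cA|)$, which is typically exponential in $M$. It also requires that any two actions can be probed together. The polynomial bound of \cite{bgikm} for linear optimization has the same requirement, and it needs the whole vector $r_t$ to be revealed. Horizon-free bounds are also known for stochastic matching markets with interviews \cite{mirfakhar}, but they depend on the gaps between the means.

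We take up the question of structure in the following form: {\it for which pairs $(\cA,\cS)$ is $R^*(T)$ bounded?} Call two actions {\it adjacent} if they are the only maximizers of $c(\cdot)$ over $\cA$ for some $c\in\mathbb R^K$. Equivalently, they span an edge of the polytope $\mathrm{conv}\{\one_A:A\in\cA\}$. Consider the condition
\begin{equation}\label{C}
\text{any two adjacent actions are contained in a common probe.}\tag{C}
\end{equation}
Neighboring actions play a comparable role in the classification of partial monitoring games \cite{bartok}. The next two lower bounds are proved in Appendix \ref{app:lower}.

\begin{proposition}\label{prop:sqrt}
If (\ref{C}) fails, there is $\kappa>0$, depending on $(\cA,\cS)$, such that $R^*(T)\ge\kappa\sqrt T$ for all $T$. This holds even for independent arms with i.i.d.\ rewards, and even if $r_t$ is revealed after each round.
\end{proposition}

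\begin{proposition}\label{prop:part}
Let $M\ge32$ and $K=nM$ for an integer $n\ge9$. Split the arms into $M$ groups of size $n$, let an action consist of one arm from each group, and let $\cS=\cS_1$. Then $R^*(T)\ge2^{-14}KM^2$ for all $T\ge KM^3$.
\end{proposition}

We show that (\ref{C}) is also sufficient, with a regret polynomial in $K$. With one spare probe, our bound matches Proposition \ref{prop:part} up to a factor $O(\log(eK/M))$.

\section{Parsimonious Exchange Probing}

PEP takes its principle from DPE, the multiplayer bandit algorithm of Proutiere and Wang \cite{dpe}, which itself builds on \cite{combes}. In DPE the {\it followers} are greedy, and one {\it leader} does all the exploration. The arms played thus differ from the greedy set by at most one exchange.

With probing, an exchange can be inspected next to the greedy action instead of replacing it. Let $X$ be the random change in reward that the exchange causes. The learner accepts the exchange only if $X>0$, so exploring earns her a surplus $\EE[X^+]$. Since the followers are greedy, we have $\EE[X]\le0$, and therefore
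$$
\EE|X|=2\,\EE[X^+]+|\EE[X]|.
$$
A comparison can thus be noisy only if it earns a large surplus, or if the exchange is clearly bad. Using a surplus to pay for a variance term is an idea found, in different forms, in \cite{bgikm,saad,guan}.

Two difficulties are specific to combinatorial actions. The best action may be many exchanges away from the greedy one. Moreover, there may be exponentially many exchanges, with noise levels of very different orders. We handle the first through the edges of the polytope. For the second, we show that the leader needs a list of only $O(K\log(2M))$ exchanges to gather information.

The above argument presupposes a distribution of the rewards, which an adversary does not provide. We remove the distribution by {\it exploration by optimization} \cite{ls,lg}, in a variant of the high-probability form given in \cite{frss}. The greedy followers and their leader then appear in the proof that the resulting convex program is feasible.

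\subsection{Exchanges}

Assume (\ref{C}) from now on. For $B\in\cA$, let $\cN(B)$ be the set of actions $A\ne B$ such that some probe contains $A\cup B$. A polytope is contained in the cone spanned at any vertex by the edges at that vertex \cite[Lemma 3.6]{ziegler}. Hence $\cN(B)\neq\emptyset$, and for all $B,V\in\cA$ there are weights $\lambda_{B,V}(A)\ge0$ such that
\begin{equation}\label{eq:dec}
\one_V-\one_B=\sum_{A\in\cN(B)}\lambda_{B,V}(A)\,(\one_A-\one_B).
\end{equation}
Reading coordinate $j\notin B$ of (\ref{eq:dec}), and then summing over such $j$, we get
\begin{equation}\label{eq:mass}
\sum_{A\in\cN(B):\,j\in A}\lambda_{B,V}(A)\le1,
\qquad
\sum_{A\in\cN(B)}\lambda_{B,V}(A)\,|A\setminus B|\le M.
\end{equation}
We fix such weights, and a number $\Lambda\in[1,M]$ such that $\sum_A\lambda_{B,V}(A)\le\Lambda$ for all $B,V$. By (\ref{eq:mass}), $\Lambda=M$ is always allowed. If any two actions fit in a probe, we can take $\Lambda=1$.

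The {\it direction} of the exchange from $B$ to $A$ is
$$
v_{B,A}=\frac{\one_A-\one_B}{|A\setminus B|}.
$$
It satisfies $|\langle r,v_{B,A}\rangle|\le1$ for all $r\in[0,1]^K$.

\subsection{Experiments}

An {\it experiment} is a pair $e=(B,\cL)$ with $B\in\cA$ and $\emptyset\ne\cL\subseteq\cN(B)$, such that one probe contains $B$ and all the actions of $\cL$. Here $B$ is the action of the followers, and $\cL$ lists the exchanges tried by the leader. The experiment is {\it simple} if $|\cL|=1$. We denote by $\cE$ the finite set of experiments.

\medskip\noindent
{\bf Reward.} To run $e$, the learner selects a probe that contains $B$ and all the actions of $\cL$. Under rewards $r$, she collects at least
$$
w_e(r)=\max_{A\in\cL\cup\{B\}}r(A).
$$

\noindent
{\bf Signal.} She then rounds her observations to a signal $Z=(Z_A)_{A\in\cL}\in\{-1,0,1\}^{\cL}$. Independently for each $A$, with $x=\langle r,v_{B,A}\rangle$, she sets $Z_A=\mathrm{sign}(x)$ with probability $|x|$, and $Z_A=0$ otherwise. Thus $Z_A$ has mean $x$, and $|Z_A|$ has mean $|x|$. We write $P_e(\cdot\mid r)$ for the law of $Z$.

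\subsection{Plans}

PEP has a parameter $\Gamma$, and it maintains a distribution $p$ on $\cA$ with full support. A {\it plan} consists of a distribution $q$ on $\cE$ and, for each experiment $e$ and signal $z$, a distribution $\rho_{e,z}$ on $\cA$. After running $e$ and seeing $z$, the learner replaces $p$ by $(p+\rho_{e,z})/2$. The plan is {\it admissible at $p$} if, for all $V\in\cA$ and $r\in[0,1]^K$,
\begin{equation}\label{eq:adm}
\sum_{e\in\cE}q(e)\left[\exp\Big(\frac{r(V)-w_e(r)}{\Gamma}\Big)+\sum_zP_e(z\mid r)\,\frac{2p(V)}{p(V)+\rho_{e,z}(V)}\right]\le2 .
\end{equation}
The last fraction is the old weight of $V$ divided by its new weight. Hence (\ref{eq:adm}) requires that an action which beats the learner tends to gain weight. Lemma \ref{lem:plan} shows that admissible plans exist. The pseudo-code is given in Algorithm \ref{alg}.

\begin{algorithm}[htb]
{\bf Initialization:} $p_1$ is uniform on $\cA$.\\
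For round $t\ge1$:\\
\qquad 1. Select a plan $(q,\rho)$ admissible at $p_t$\\
\qquad 2. Draw $e_t\sim q$, run $e_t$, and form the signal $z_t$\\
\qquad 3. $p_{t+1}\gets(p_t+\rho_{e_t,z_t})/2$
\caption{The PEP algorithm with parameter $\Gamma$}\label{alg}
\end{algorithm}

PEP does not use the horizon. It keeps one weight per action, and we make no claim about its running time.

\section{Regret Analysis}

Our main result bounds the regret of PEP uniformly over time.

\begin{theorem}\label{th}
Assume (\ref{C}), and consider either of the following cases.
\begin{itemize}
\item[(i)] $\cS$ is arbitrary, and $\Gamma=512\,\Lambda KM\log_2(2M)$. In this case $\cE$ may be restricted to the simple experiments.
\item[(ii)] $\cS=\cS_1$, and $\Gamma=128\,KM$.
\end{itemize}
Then $\pi=$PEP is well defined, and against any adversary $R^\pi(T)\le\Gamma\log|\cA|$ for all $T$. Moreover, for any $\delta\in(0,1)$, with probability at least $1-\delta$,
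$$
\sup_{T\ge1}\ \max_{V\in\cA}\ \sum_{t=1}^T\big(r_t(V)-W_t\big)\le3\Gamma\log|\cA|+2\Gamma\log(1/\delta).
$$
\end{theorem}

We have $\log|\cA|\le M\log(eK/M)$. Also, by a theorem of Gelfand, Goresky, MacPherson and Serganova \cite{ggms}, $\cA$ is the set of bases of a matroid if and only if $|A\setminus B|=1$ for all adjacent $A,B$. Together with Proposition \ref{prop:sqrt} and the bound of \cite{abl}, Theorem \ref{th} therefore gives a complete classification.

\begin{corollary}
If (\ref{C}) holds, then $R^*(T)=O(KM^3\log(2M)\log(eK/M))$ for all $T$. Otherwise $R^*(T)=\Theta(\sqrt T)$. With $s$ spare probes, the regret is bounded if and only if
$$
s\ge\max\{|A\setminus B|:A,B\text{ adjacent}\}.
$$
For $s=1$ this happens exactly for matroids, and then $R^*(T)\le128\,KM^2\log(eK/M)$.
\end{corollary}

For example, one spare probe suffices for spanning trees. Perfect matchings of the complete bipartite graph on $M+M$ vertices need exactly $M$ spare probes, because the two matchings that form a Hamiltonian cycle are disjoint and adjacent.

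A simple experiment reads only the difference $r_t(A)-r_t(B)$. Case (i) with $\Lambda=1$ thus covers a router that probes two paths and sees only their total rewards. Its regret is $O(KM\log(2M)\log|\cA|)$.

Proposition \ref{prop:part} concerns a partition matroid, so the bound for matroids is optimal in the worst case up to the logarithm. Over all pairs $(\cA,\cS)$ satisfying (\ref{C}), the worst-case regret lies between $KM^2$ and $KM^3$ up to logarithms. We do not know its exact order.

To prove the theorem, we first fix a joint distribution of the rewards and the comparator. We show that greedy followers and a leader lose no more than a multiple of the information they gain (Lemmas \ref{lem:tests} and \ref{lem:bayes}). A minimax argument turns this into an admissible plan (Lemma \ref{lem:plan}), and a supermartingale gives the regret bounds.

\subsection{Preliminaries}

For distributions $P,Q$ on a finite set, let $H(P,Q)=\big(\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2\big)^{1/2}$ be their Hellinger distance. We use three lemmas, proved in Appendix \ref{app:aux}. The first two are standard estimates.

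\begin{lemma}\label{lem:hel}
Let $f$ take values in $\{-1,0,1\}$, and put $\sigma=\EE_Q|f|$ and $H=H(P,Q)$. Then
$$
|\EE_Pf-\EE_Qf|\le2\sqrt\sigma\,H+H^2,\qquad\EE_P|f|\le2\sigma+2H^2 .
$$
\end{lemma}

\begin{lemma}\label{lem:post}
Let $(U,Z)$ take finitely many values, with $U\in\cA$. Let $\rho_z$ be the law of $U$ given $Z=z$, and let $J=\EE[H^2(P_{Z|U},P_Z)]$. For any distribution $p$ on $\cA$ with full support,
$$
\EE\left[\frac{2p(U)}{p(U)+\rho_Z(U)}\right]\le1-\frac J8 .
$$
\end{lemma}

The third is the online coreset construction of Woodruff and Yasuda \cite{wy}, specialized to exchange directions. Its important feature for us is that each vector is controlled by vectors that come no later in the list.

\begin{lemma}\label{lem:core}
Let $v_1,\ldots,v_n$ be exchange directions. There is a nonempty set $I\subseteq\{1,\ldots,n\}$ with $|I|\le4K\log_2(2M)$ such that, for all $i\le n$ and $\theta\in\mathbb R^K$,
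$$
\langle\theta,v_i\rangle^2\le\sum_{j\in I,\ j\le i}\langle\theta,v_j\rangle^2 .
$$
\end{lemma}

\subsection{Proof of Theorem \ref{th}}

In case (ii) we set $\Lambda=M$. In both cases we put $\beta=M/\Gamma$, so that $\beta\le1/128$.

For the next two lemmas, fix a random pair $(U,r)$ with finite support in $\cA\times[0,1]^K$. The letter $V$ ranges over the support of $U$. For an experiment $e$, draw the signal $Z$ from $P_e(\cdot\mid r)$, conditionally on $(U,r)$, and define
$$
H_{V,e}=H(P_{Z|U=V},P_Z),\qquad J_e=\EE[H_{U,e}^2].
$$
The number $J_e$ measures what $e$ reveals about $U$.

The followers take the greedy action $B\in\arg\max_{A\in\cA}\EE[r(A)]$. We abbreviate $\lambda_V=\lambda_{B,V}$, and for $A\in\cN(B)$ we define
\begin{itemize}
\item[] $X_A=\langle r,v_{B,A}\rangle$, the normalized effect of the exchange,
\item[] $m_A=\EE[X_A]$, $g_A=\EE[X_A^+]$ and $\sigma_A=\EE|X_A|$, its mean, surplus and noise,
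\item[] $d_{V,A}=\EE[X_A\mid U=V]-m_A$.
\end{itemize}
The choice of $B$ and the identity $|x|=2x^+-x$ give
\begin{equation}\label{eq:greedy}
m_A\le0,\qquad\sigma_A=2g_A-m_A .
\end{equation}
If $e=(B,\cL)$ and $A\in\cL$, then Lemma \ref{lem:hel} applied to $f=Z_A$ gives
\begin{equation}\label{eq:single}
|d_{V,A}|\le2\sqrt{\sigma_A}\,H_{V,e}+H_{V,e}^2,\qquad
\EE\big[|X_A|\,\big|\,U=V\big]\le2\sigma_A+2H_{V,e}^2 .
\end{equation}
We first show that a short list of experiments yields similar bounds for all the exchanges at once.

\begin{lemma}\label{lem:tests}
There are a nonempty set $\cT\subseteq\cE$ of experiments of the form $(B,\cL)$, and numbers $h_{V,A}\ge0$, such that for all $V$ and all $A\in\cN(B)$,
\begin{align}
|d_{V,A}|&\le2\sqrt{\sigma_Ah_{V,A}}+h_{V,A},\label{eq:a}\\
\beta\,\EE\big[|X_A|\,\big|\,U=V\big]&\le\frac{\sigma_A}{64\Lambda}+h_{V,A},\label{eq:b}
\end{align}
and such that for all $V$,
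\begin{equation}\label{eq:c}
\sum_{A\in\cN(B)}\lambda_V(A)\,|A\setminus B|\,h_{V,A}\le\frac{\Gamma}{128\Lambda|\cT|}\sum_{e\in\cT}H_{V,e}^2 .
\end{equation}
\end{lemma}

\begin{proof}
{\it Case (i).} List the directions $v_{B,A}$, $A\in\cN(B)$, in nondecreasing order of $\sigma_A$. Let $\cC\subseteq\cN(B)$ be the subset selected by Lemma \ref{lem:core}. Its size satisfies
\begin{equation}\label{eq:size}
M|\cC|\le\frac{\Gamma}{128\Lambda}.
\end{equation}
Write $e_C=(B,\{C\})$, and set
$$
\cT=\{e_C:C\in\cC\},\qquad h_{V,A}=h_V=\sum_{C\in\cC}H_{V,e_C}^2 .
$$
Fix $A$, and let $\cC_A$ consist of the members of $\cC$ that come no later than $A$ in the list. Then $\sigma_C\le\sigma_A$ for all $C\in\cC_A$.

Apply Lemma \ref{lem:core} with $\theta=\EE[r\mid U=V]-\EE[r]$, for which $\langle\theta,v_{B,A}\rangle=d_{V,A}$. By (\ref{eq:single}) and the triangle inequality in $\ell_2$,
\begin{align*}
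|d_{V,A}|\le\Big(\sum_{C\in\cC_A}d_{V,C}^2\Big)^{1/2}
&\le2\Big(\sum_{C\in\cC_A}\sigma_CH_{V,e_C}^2\Big)^{1/2}+\Big(\sum_{C\in\cC_A}H_{V,e_C}^4\Big)^{1/2}\\
&\le2\sqrt{\sigma_Ah_V}+h_V .
\end{align*}
This is (\ref{eq:a}). Next, Lemma \ref{lem:core} with $\theta=r$ gives $|X_A|\le\sum_{C\in\cC_A}|X_C|$. By (\ref{eq:single}),
$$
\EE\big[|X_A|\,\big|\,U=V\big]\le2|\cC|\sigma_A+2h_V .
$$
By (\ref{eq:size}) we have $2\beta|\cC|\le1/(64\Lambda)$. Since also $2\beta\le1$, we obtain (\ref{eq:b}). Finally, the left side of (\ref{eq:c}) is at most $Mh_V$ by (\ref{eq:mass}), so (\ref{eq:c}) follows from (\ref{eq:size}).

\medskip\noindent
{\it Case (ii).} Every $A\in\cN(B)$ has exactly one arm outside $B$. For $j\notin B$, let $\cL_j=\{A\in\cN(B):A\setminus B=\{j\}\}$. If $\cL_j\ne\emptyset$, then $e_j=(B,\cL_j)$ is an experiment, run with the probe $B\cup\{j\}$. Let $\cT$ be the set of these experiments, and put $h_{V,A}=H_{V,e_j}^2$ for $A\in\cL_j$.

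Inequalities (\ref{eq:a}) and (\ref{eq:b}) follow from (\ref{eq:single}), because $2\beta=1/(64K)\le1/(64\Lambda)$. By the first part of (\ref{eq:mass}), the left side of (\ref{eq:c}) is at most $\sum_{e\in\cT}H_{V,e}^2$. As $|\cT|\le K=\Gamma/(128\Lambda)$, we get (\ref{eq:c}).
\end{proof}

\begin{lemma}\label{lem:bayes}
There is a distribution $q$ on $\cE$ such that
$$
\sum_eq(e)\,\EE\left[\exp\Big(\frac{r(U)-w_e(r)}\Gamma\Big)\right]\le1+\frac18\sum_eq(e)J_e .
$$
\end{lemma}

\begin{proof}
The leader divides her effort between surplus and information. Put mass $\EE[\lambda_U(A)]/(2\Lambda)$ on $(B,\{A\})$ for each $A\in\cN(B)$. These masses sum to at most $1/2$. Add the remaining mass uniformly over $\cT$, and call the result $q$.

For $e$ in the support of $q$, let $G_e=w_e(r)-r(B)\ge0$. For $e=(B,\{A\})$ we have $\EE[G_e]=|A\setminus B|\,g_A$. Hence
\begin{equation}\label{eq:q}
\sum_eq(e)\EE[G_e]\ge\sum_{A}\frac{\EE[\lambda_U(A)]}{2\Lambda}|A\setminus B|\,g_A,
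\qquad
\sum_eq(e)J_e\ge\frac1{2|\cT|}\sum_{e\in\cT}J_e .
\end{equation}

(a) We bound the contribution of one exchange. Let $a=(1/5+1/64)/\Lambda$, and note that $a\le(1-\beta)/(4\Lambda)<1$. We use (\ref{eq:a}), (\ref{eq:b}) and the inequality $2\sqrt{\sigma h}\le\sigma/(5\Lambda)+5\Lambda h$, and then (\ref{eq:greedy}):
\begin{align}
\EE\big[X_A+\beta|X_A|\,\big|\,U=V\big]
&\le m_A+a\sigma_A+(5\Lambda+2)h_{V,A}\nonumber\\
&=(1-a)m_A+2ag_A+(5\Lambda+2)h_{V,A}\nonumber\\
&\le\frac{1-\beta}{2\Lambda}\,g_A+7\Lambda h_{V,A}.\label{eq:one}
\end{align}

(b) We sum over the exchanges that lead from $B$ to $U$. Let $D=r(U)-r(B)$. By (\ref{eq:dec}), $D=\sum_A\lambda_U(A)|A\setminus B|X_A$, and so
$$
D+\beta|D|\le\sum_A\lambda_U(A)\,|A\setminus B|\,\big(X_A+\beta|X_A|\big).
$$
Condition on $U$, apply (\ref{eq:one}) and (\ref{eq:c}), and take expectations. With (\ref{eq:q}), this gives
\begin{equation}\label{eq:D}
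\EE\big[D+\beta|D|\big]\le(1-\beta)\sum_eq(e)\EE[G_e]+\frac{14\,\Gamma}{128}\sum_eq(e)J_e .
\end{equation}

(c) We pass to exponentials. We have $r(U)-w_e(r)=D-G_e$ and $|D-G_e|\le M=\beta\Gamma$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$,
\begin{align*}
\Gamma\Big(\exp\Big(\frac{D-G_e}\Gamma\Big)-1\Big)&\le D-G_e+\beta|D-G_e|\\
&\le D+\beta|D|-(1-\beta)G_e .
\end{align*}
Take expectations, average over $q$, and apply (\ref{eq:D}). The surplus terms cancel, and the lemma follows from $14/128\le1/8$.
\end{proof}

\begin{lemma}\label{lem:plan}
For every distribution $p$ on $\cA$ with full support, there is a plan admissible at $p$.
\end{lemma}

\begin{proof}
Represent a plan by $(q,y)$, where $y(e,z,V)=q(e)\rho_{e,z}(V)$. The pairs such that $q$ is a distribution, $y\ge0$ and $\sum_Vy(e,z,V)=q(e)$ form a compact convex set. Each of them represents a plan, with $\rho_{e,z}$ arbitrary when $q(e)=0$.

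Let $F_{V,r}(q,y)$ denote the left side of (\ref{eq:adm}). It is a linear function of $q$ plus a nonnegative combination of the functions
$$
\frac{2p(V)\,q(e)^2}{p(V)q(e)+y(e,z,V)},
$$
which we set to $0$ when $q(e)=0$. These functions are quadratic over linear, hence convex. They lie between $0$ and $2q(e)$, hence they are continuous.

Fix a finite set $\Omega\subseteq\cA\times[0,1]^K$, and let $(U,r)$ have any law $\nu$ on $\Omega$. Take $q$ from Lemma \ref{lem:bayes}. Let $\rho_{e,z}$ be the law of $U$ given that experiment $e$ returns $z$, and let it be arbitrary if $z$ has probability zero. Lemmas \ref{lem:bayes} and \ref{lem:post} give
$$
\EE_\nu[F_{U,r}(q,y)]\le\Big(1+\frac18\sum_eq(e)J_e\Big)+\Big(1-\frac18\sum_eq(e)J_e\Big)=2 .
$$
The function $\EE_\nu[F_{U,r}(q,y)]$ is continuous, convex in $(q,y)$ and linear in $\nu$, and both variables range over compact convex sets. The minimax theorem \cite{sion} thus provides one pair $(q,y)$ with $F_{V,r}(q,y)\le2$ for all $(V,r)\in\Omega$.

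The closed sets $\{F_{V,r}\le2\}$, for $(V,r)\in\cA\times[0,1]^K$, therefore have the finite intersection property. By compactness they have a common point, which is an admissible plan.
\end{proof}

\noindent
{\bf Proof of Theorem \ref{th}.} Since $p_{t+1}\ge p_t/2$, every $p_t$ has full support, and PEP is well defined by Lemma \ref{lem:plan}. We fix one plan for each value of $p$. Each $p_t$ then takes finitely many values, so no measurability issue arises.

Fix $V\in\cA$, and define
$$
L_t=\sum_{\tau=1}^t\big(r_\tau(V)-w_{e_\tau}(r_\tau)\big),\qquad
Y_t=\exp\Big(\frac{L_t}{2\Gamma}\Big)\sqrt{\frac{p_1(V)}{p_{t+1}(V)}},
$$
so that $Y_0=1$. By the inequality between the geometric and arithmetic means,
$$
\frac{Y_t}{Y_{t-1}}\le\frac12\left[\exp\Big(\frac{r_t(V)-w_{e_t}(r_t)}\Gamma\Big)+\frac{p_t(V)}{p_{t+1}(V)}\right].
$$
Given the past and $r_t$, the right side has expectation at most $1$ by (\ref{eq:adm}). Hence $(Y_t)$ is a nonnegative supermartingale. As $p_1(V)=1/|\cA|$, $p_{T+1}(V)\le1$ and $W_t\ge w_{e_t}(r_t)$, we have
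$$
\sum_{t=1}^T\big(r_t(V)-W_t\big)\le L_T\le\Gamma\log|\cA|+2\Gamma\log Y_T .
$$
Jensen's inequality gives $\EE[\log Y_T]\le0$, which proves the first bound. The maximal inequality for nonnegative supermartingales gives $\PP[\sup_TY_T>|\cA|/\delta]\le\delta/|\cA|$. A union bound over $V$ proves the second. \hfill$\Box$

\appendix

\section{Auxiliary lemmas}\label{app:aux}

{\bf Proof of Lemma \ref{lem:hel}.} Write $\sqrt P=\sqrt Q+\zeta$, so that $\sum_z\zeta(z)^2=H^2$. Then
$$
\EE_Pf-\EE_Qf=\sum_zf(z)\big(2\sqrt{Q(z)}\,\zeta(z)+\zeta(z)^2\big).
$$
The first bound follows from the Cauchy--Schwarz inequality and $f^2=|f|\le1$. The second follows from $P\le2Q+2\zeta^2$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:post}.} Let $P$ be the joint law of $(U,Z)$, and let $h=H(P,p\otimes P_Z)$. Since $2xy/(x+y)\le\sqrt{xy}$, the expectation in the lemma is at most
$$
\sum_{z,V}P_Z(z)\sqrt{p(V)\rho_z(V)}=\sum_{z,V}\sqrt{P(V,z)\,p(V)P_Z(z)}=1-\frac{h^2}2 .
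$$
Taking marginals does not increase the Hellinger distance. Hence
$$
H(p\otimes P_Z,P_U\otimes P_Z)=H(p,P_U)\le h .
$$
By the triangle inequality, $\sqrt J=H(P,P_U\otimes P_Z)\le2h$, so that $h^2/2\ge J/8$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:core}.} Scan the vectors in order, starting from $I=\emptyset$, and maintain $\Sigma=\sum_{j\in I}v_jv_j^\top$. Add $i$ to $I$ if $\langle\theta,v_i\rangle^2>\theta^\top\Sigma\theta$ for some $\theta$. The required inequality then holds for every $i$, whether or not $i$ is added. Also $1\in I$, because $v_1\neq0$.

To bound $|I|$, let $\det^*\Sigma$ be the product of the nonzero eigenvalues of $\Sigma$, which is initially $1$. Let $\Sigma^\dagger$ be the pseudo-inverse. There are two kinds of additions.
\begin{itemize}
\item If $v_i$ lies in the range of $\Sigma$, then $v_i^\top\Sigma^\dagger v_i>1$ by the Cauchy--Schwarz inequality. The addition multiplies $\det^*\Sigma$ by $1+v_i^\top\Sigma^\dagger v_i>2$.
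\item Otherwise the rank grows by one. By a Schur complement, the addition multiplies $\det^*\Sigma$ by the squared distance from $v_i$ to the range of $\Sigma$.
\end{itemize}
Let $d\le K$ be the number of additions of the second kind. The product of their factors is the Gram determinant of $d$ linearly independent directions. Each direction is an integer vector divided by a positive integer at most $M$, so this determinant is at least $M^{-2d}$.

Each direction also has squared norm at most $2$, so the final $\Sigma$ has trace at most $2|I|$. Therefore
$$
2^{|I|-d}M^{-2d}\le{\det}^*\Sigma\le(2|I|/d)^d .
$$
With $x=|I|/d$, this reads $2^x\le4xM^2$. If $x\ge4$, then $x\le2^{x/2}$, so $2^{x/2}\le4M^2$ and $x\le4\log_2(2M)$. The last bound also holds if $x<4$. \hfill$\Box$

\section{Lower bounds}\label{app:lower}

We write $\kl(a,b)$ for the KL divergence between Bernoulli laws with means $a$ and $b$.

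\medskip\noindent
{\bf Proof of Proposition \ref{prop:sqrt}.} Let $A,A'$ be the only maximizers of $c(\cdot)$, and suppose that no probe contains both. All actions have $M$ arms, so we can scale and shift $c$ to have $c\in[1/4,3/4]^K$. Choose $b\in(0,1/4]$ such that $c(C)\le c(A)-2b$ for every other action $C$, and fix $j\in A\setminus A'$.

Let $\gamma=1/(4\sqrt T)$. Under $\PP_\pm$, let $\zeta_1,\ldots,\zeta_T$ be i.i.d.\ signs with mean $\pm\gamma$, and set $r_t=c+b\zeta_t\one_{\{j\}}$. Then $r_t(A)-r_t(A')=b\zeta_t$, and no other action ever earns more than $\min\{r_t(A),r_t(A')\}$.

If $A\subseteq S_t$, then $A'\not\subseteq S_t$, and $W_t=r_t(A)$. Otherwise $W_t\le r_t(A')$. Moreover, $S_t$ is independent of $\zeta_t$. Comparing with $A$ under $\PP_+$ and with $A'$ under $\PP_-$, we find that the two regrets sum to at least
$$
b\gamma\sum_{t=1}^T\big(\PP_+[A\not\subseteq S_t]+\PP_-[A\subseteq S_t]\big).
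$$
The KL divergence between the two laws of $(\zeta_1,\ldots,\zeta_T)$ is
$$
T\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{2T\gamma^2}{1-\gamma}\le\frac16 .
$$
By Pinsker's inequality their total variation distance is below $1/2$. Each term of the above sum is thus at least $1/2$, even if past rewards are fully revealed. One of the two regrets is at least $b\gamma T/4=b\sqrt T/16$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Proposition \ref{prop:part}.} It suffices to treat $T=\lfloor2^{-13}KM^3\rfloor$, since all later rewards can be set to zero. Let $\epsilon=1/M$ and $\Delta=8/M\le1/4$. Draw $\xi_1,\ldots,\xi_K$ i.i.d.\ Bernoulli with mean $1/n$, and call arm $k$ {\it good} if $\xi_k=1$.

Given $\xi$, the rewards are independent across rounds and groups. With probability $1-\epsilon$, all the arms of a group receive the same fair bit. With probability $\epsilon$, they receive independent bits with means $1/2+\Delta\xi_k$. Arm $k$ then has mean $1/2+\epsilon\Delta\xi_k$. The common bit ensures that a group reveals little unless the spare probe is spent on it.

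\medskip
(a) We relate the regret to the probes of good arms. A probe holds one arm of each group, and a second arm in at most one group. The larger reward of two arms $k,k'$ of one group has mean
$$
\frac{1-\epsilon}2+\epsilon\Big(1-\big(\tfrac12-\Delta\xi_k\big)\big(\tfrac12-\Delta\xi_{k'}\big)\Big)\le\frac12+\frac\epsilon4+\epsilon\Delta(\xi_k+\xi_{k'}).
$$
A group contains a good arm with probability at least $1-1/e\ge5/8$. Let $N_k$ be the number of rounds in which $k$ is probed. The regret, averaged over $\xi$, is at least
\begin{equation}\label{eq:avg}
\epsilon\Delta\Big(\frac{5MT}8-\sum_k\EE[\xi_kN_k]\Big)-\frac{\epsilon T}4 .
\end{equation}

(b) We bound the information. For $i\in\{0,1\}$, let $\PP_k^i$ be the joint law of $(\xi_l)_{l\ne k}$ and of the learner's history, given $\xi_k=i$. Let $D_k=\mathrm{KL}(\PP_k^0,\PP_k^1)$. Let $N_k'$ count the rounds in which $k$ is probed together with another arm of its group.

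We have $\kl(1/2,1/2+x)\le3x^2$ for $0\le x\le1/4$. A round in which $k$ is the only probed arm of its group thus contributes at most $3\epsilon^2\Delta^2$ to $D_k$. By convexity of the KL divergence, a round counted in $N_k'$ contributes at most $3\epsilon\Delta^2$. Other rounds contribute nothing. By the chain rule,
$$
D_k\le3\epsilon\Delta^2\,\EE_k^0[\epsilon N_k+N_k'] .
$$
For $Y\ge0$ we have $\EE_k^0[Y]\le\frac n{n-1}\EE[Y]\le\frac98\EE[Y]$. Since $\sum_kN_k\le2MT$ and $\sum_kN_k'\le2T$,
$$
\sum_kD_k\le\frac{27}2\,\epsilon\Delta^2T\le\frac K8 .
$$

(c) We conclude. By the inequalities of Pinsker and Cauchy--Schwarz,
\begin{align*}
\sum_k\EE[\xi_kN_k]=\frac1n\sum_k\EE_k^1[N_k]
&\le\frac1n\sum_k\Big(\EE_k^0[N_k]+T\sqrt{D_k/2}\Big)\\
&\le\frac{2MT}{n-1}+\frac{TK}{4n}\le\frac{MT}2 .
\end{align*}
As $\Delta M=8$, the quantity (\ref{eq:avg}) is at least $3\epsilon T/4$. Finally $T\ge\frac23\cdot2^{-13}KM^3$, so that $3\epsilon T/4\ge2^{-14}KM^2$. Some value of $\xi$ gives at least this regret. \hfill$\Box$

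\end{document}
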